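# Exact Conditions for a Unique Nash Equilibrium at All Prices and Preferences in the Single-Link OSNR Game with Capacity Constraint

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pan and Pavel introduced a Nash game for optical signal-to-noise ratio (OSNR) optimization on a link with a total power constraint. They proved that its inner Nash equilibrium (NE) is unique under three sufficient conditions. For the same game, with positive input noise, we determine exactly when the NE is unique for all prices and preferences, boundary equilibria included. When each channel's utility parameter exceeds its largest cross-coupling coefficient, this happens if and only if a matrix measuring the amplifier gain ripple has spectral radius at most one. We also give exact criteria for arbitrary utility parameters and nonnegative coupling matrices, and for a fixed price vector. Either of the first two earlier conditions turns out to suffice alone. A new update algorithm converges globally whenever the spectral radius is below one. The known relaxed parallel update algorithm converges globally under a stronger, explicit ripple bound.**

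***Index Terms*—OSNR, capacity constraint, Nash equilibrium, uniqueness, gain ripple, global convergence.**

## I. INTRODUCTION

Noncooperative games are a standard model for networks whose users choose their transmission powers independently. Such a model predicts an operating point only if its Nash equilibrium (NE) is unique. Prices and user preferences change during operation, so it is useful to know for which systems uniqueness survives every such change.

For optical wavelength-division multiplexed links, a game for optical signal-to-noise ratio (OSNR) optimization was formulated by Pavel [2]. Its equilibrium equations are linear, and row diagonal dominance gives uniqueness. Fiber nonlinearity, however, limits the total launched power. Pan and Pavel [1], [3] included this limit through a barrier term in each cost. Their main result [1, Theorem 1] gives a unique inner NE under three conditions. The first requires each utility parameter to exceed the cross-coupling by a factor $m-1$, where $m$ is the number of channels. The other two restrict the spread of preferences and of prices. Later work treated gradient dynamics [4], multi-link topologies [5], system optimization [6] and differentiated services [7]; see also [8]. We know of no exact uniqueness condition for the game of [1].

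Closely related ideas come from economics and matrix theory. Ballester, Calvó-Armengol and Zenou [9], [10] split the interactions of a linear-quadratic game into global substitution and local complementarity, and obtained spectral conditions for uniqueness. We use their splitting. Bierkens and Ran [11] showed that a singular irreducible M-matrix plus a positive rank-one matrix is a P-matrix, that is, has positive principal minors. This is a linear counterpart of the critical case below. The P-matrix property characterizes uniqueness in public goods games on networks [12], but we will see that it is insufficient here. Degree theory was used to characterize uniqueness in Cournot games in [13], and recently in congestion games in [14].

In this paper we replace the sufficient conditions of [1] by exact ones. The starting point is that a channel of highest amplifier gain is a strongest interferer of all other channels at once. The splitting of [9] therefore loses nothing on an optical link, and it yields a spectral threshold that is necessary as well as sufficient (Theorem 1). As a consequence, the factor $m-1$ can be lowered to $1+(m-2)\delta$, where $\delta\in[0,1)$ is the accumulated gain ripple, with no restriction on prices or preferences. Theorem 2 gives the exact condition for every nonnegative coupling matrix, and Theorem 3 gives it for every fixed price vector.

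Section II recalls the link model, and Section III states the uniqueness results. Section IV discusses pricing and inner equilibria. Section V treats two iterative algorithms. Examples and conclusions follow in Sections VI and VII. The longer proofs are in the Appendix.

## II. BACKGROUND: LINK OSNR MODEL

We use the model of [1], [2]. A link of $N$ amplified spans carries $m\ge2$ channels and has total power target $P_0>0$. Channel $i$ has launched power $p_i$, input noise $n_{0,i}>0$ and amplifier gain $G_i>0$. The $r$th amplifier adds noise $ASE_{r,i}>0$ to it. Its OSNR at the receiver is

$$\gamma_i=\frac{p_i}{n_{0,i}+\sum_j\Gamma_{ij}p_j},\qquad \Gamma_{ij}=\sum_{r=1}^N\frac{G_j^r}{G_i^r}\,\frac{ASE_{r,i}}{P_0}. \tag{1}$$

We call a matrix $\Gamma$ of this form a *link matrix*. Number the channels so that $G_m=G_{\max}$, and let $L=\{j:G_j<G_{\max}\}$. Define

$$g_i=\max_{j\ne i}\Gamma_{ij},\qquad \delta=1-(G_{\min}/G_{\max})^N. \tag{2}$$

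*Lemma 1:* Let $\Gamma$ be a link matrix and $i\ne j$. If $j\notin L$, then $\Gamma_{ij}=g_i$. If $j\in L$ and $i\ne m$, then $\Gamma_{ij}<g_i$. In all cases $g_i-\Gamma_{ij}\le\delta g_i$.

*Proof:* By (1), $\Gamma_{ij}=\phi_i(G_j)$, where $\phi_i$ is a polynomial of degree $N$ with nonnegative coefficients. It is strictly increasing on $(0,\infty)$, which gives the first two claims. Also $\phi_i(G_j)\ge(1-\delta)\phi_i(G_{\max})\ge(1-\delta)g_i$. ■

Vector inequalities are componentwise. We write $\mathbf 1$ for the all-ones vector, $e_j$ for the $j$th unit vector, $\bar x=\mathbf 1^Tx$, $\bar x_{-i}=\bar x-x_i$ and $x^\pm=\max(\pm x,0)$. A set subscript selects a subvector or a principal submatrix. The spectral radius is denoted by $\rho$.

## III. EXTENDED OSNR NASH GAME

### A. Game Formulation with Capacity Constraint

In the game of [1], channel $i$ minimizes

$$J_i(p)=\alpha_ip_i+\frac1{P_0-\bar p}-\beta_i\ln\Big(1+\lambda_i\frac{p_i}{X_{-i}}\Big),\qquad X_{-i}=n_{0,i}+\sum_{j\ne i}\Gamma_{ij}p_j. \tag{3}$$

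The price $\alpha_i$, the preference $\beta_i$ and the utility parameter $\lambda_i$ are positive. The cost (3) and the numbers $g_i$ make sense for any nonnegative $\Gamma$, and we say explicitly when a link matrix is needed.

Let $\mathbb P=\{p\ge0:\bar p<P_0\}$. An NE is a point $p\in\mathbb P$ at which each $p_i$ minimizes $J_i$ over $[0,P_0-\bar p_{-i})$. It is *inner* if $p>0$. Nothing is lost by excluding $\bar p=P_0$, since an active channel could then make its cost finite by lowering its power.

Let $M$ be the matrix with $M_{ii}=\lambda_i$ and $M_{ij}=\Gamma_{ij}$ for $j\ne i$. Put

$$y(p)=n_0+Mp,\qquad \pi(s)=(P_0-s)^{-2}, \tag{4}$$

$$b_i(s)=\frac{\beta_i\lambda_i}{\alpha_i+\pi(s)},\qquad 0\le s<P_0. \tag{5}$$

Extend $b_i$ by $0$ for $s\ge P_0$ and by $b_i(0)$ for $s<0$. Differentiating (5) shows that $b_i$ is nonincreasing on $\mathbb R$, with Lipschitz constant at most $2\beta_i\lambda_iP_0$.

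*Lemma 2:* For every nonnegative $\Gamma$ an NE exists. A vector $p$ is an NE if and only if

$$p\ge0,\qquad y(p)\ge b(\bar p),\qquad p^T\big(y(p)-b(\bar p)\big)=0. \tag{6}$$

*Proof:* See the Appendix.

### B. Uniqueness of the NE Solution

The conditions of [1, Theorem 1] are, for all $i$,

$$\lambda_i>(m-1)g_i, \tag{PP1}$$

$$\beta_i\sum_{j\ne i}\Gamma_{ji}/\lambda_j<\beta_{\min}, \tag{PP2}$$

$$\alpha_i>\alpha_{\max}\Big(\beta_i\sum_{j\ne i}\Gamma_{ji}/(\lambda_j\beta_j)\Big)^{1/2}. \tag{PP3}$$

A further assumption, (A.i.1) in [1], is made there to exclude boundary equilibria. We do not use it.

When $\lambda_i>g_i$ for all $i$, define the nonnegative *ripple matrix* $C$ by

$$C_{ii}=0,\qquad C_{ij}=\frac{g_i-\Gamma_{ij}}{\lambda_i-g_i}\quad(j\ne i). \tag{7}$$

With $D=\operatorname{diag}(\lambda_i-g_i)$ we have

$$M=D(I-C)+g\mathbf 1^T. \tag{8}$$

Hence (6) is equivalent to

$$p=[h(\bar p)+Cp]^+,\qquad h_i(s)=\frac{b_i(s)-n_{0,i}-g_is}{\lambda_i-g_i}. \tag{9}$$

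Each $h_i$ is nonincreasing. In (9), total power discourages every channel. At a fixed total, moving power to channels of low gain reduces interference and encourages the others. Our main result says exactly when the second effect can create another equilibrium.

***Theorem 1:*** Let $\Gamma$ be a link matrix, and fix $n_0$, $P_0$ and $\lambda$.

(a) If $\lambda_i>g_i$ for all $i$ and $\rho(C)\le1$, the game has exactly one NE for every $\alpha,\beta>0$.

(b) If $\lambda_i>g_i$ for all $i$ and $\rho(C)>1$, there are $\alpha,\beta>0$ for which the game has two distinct inner NEs.

(c) If $\lambda_i<g_i$ for some $i$, there are $\alpha,\beta>0$ for which the game has more than one NE.

With the strict inequality $\rho(C)<1$, part (a) holds for every nonnegative $\Gamma$.

*Proof:* See the Appendix.

*Corollary 1:* Let $\Gamma$ be a link matrix.

(i) The NE is unique for all $\alpha,\beta>0$, and $\rho(C)<1$, if

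$$\lambda_i>\big(1+(m-2)\delta\big)g_i\quad\text{for all }i. \tag{10}$$

(ii) If $N=1$ and $\lambda_i>g_i$ for all $i$, the NE is unique for all $\alpha,\beta>0$ if and only if

$$\sigma:=\sum_{i\in L}\frac{g_i-\Gamma_{ii}}{\lambda_i-\Gamma_{ii}}\le1. \tag{11}$$

*Proof:* (i) By Lemma 1, column $m$ of $C$ is zero. Each of the first $m-1$ rows has sum at most $(m-2)\delta g_i/(\lambda_i-g_i)<1$. Thus $\rho(C)<1$.

(ii) If $L$ is empty, then $C=0$ and $\sigma=0$. Otherwise $\rho(C)=\rho(C_L)$, by Lemma 1. Write $\Gamma_{ij}=a_iG_j$, and set $v_i=a_i/(\lambda_i-\Gamma_{ii})>0$ for $i\in L$. Direct multiplication gives $D_L(I-C_L)v=(1-\sigma)a_L$. If $\sigma\le1$, then $C_Lv\le v$, so $\rho(C)\le1$. If $\sigma>1$, then $C_Lv>v$, so $\rho(C)>1$. ■

The next result needs no structure in $\Gamma$. It also decides the one case not covered by Theorem 1, namely $\min_i(\lambda_i-g_i)=0$.

***Theorem 2:*** Let $\Gamma$ be nonnegative, and fix $n_0$, $P_0$ and $\lambda$. The game has exactly one NE for every $\alpha,\beta>0$ if and only if, for every nonempty set $S$ of channels,

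$$\det M_S>0\quad\text{and}\quad \mathbf 1^TM_S^{-1}\ge0. \tag{12}$$

In particular, (12) holds if

$$\sum_{i\ne j}\Gamma_{ij}/\lambda_i<1\quad\text{for all }j. \tag{13}$$

*Proof:* See the Appendix.

*Remark 1:* Each of (PP1) and (PP2) implies (13). Either one alone therefore gives uniqueness among all equilibria, and (PP3) is not needed. For link matrices, (10) weakens (PP1) strictly when $m\ge3$. With flat gain it reads $\lambda_i>g_i$, whatever the number of channels.

*Remark 2:* The first half of (12) is the P-matrix condition, as in [12]. The second half is the additional requirement created by the capacity barrier. It is a weak form of the $n$-step vector property, which Pang and Chandrasekaran [15] introduced to analyze pivoting algorithms. For a link matrix with $\lambda>g$, Theorem 1 reduces the $2^m-1$ tests in (12) to one eigenvalue computation.

## IV. DISCUSSION

### A. Pricing Strategy

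The network chooses $\alpha$, and the channels choose $\beta$. Even if (12) fails, a particular price vector may give uniqueness for all preferences. For a nonempty set $S$, an index $j\in S$ and $s\in(0,P_0)$, define

$$d^{\,j}_i(s)=\frac{\pi'(s)\,(n_{0,i}+sM_{ij})}{\alpha_i+\pi(s)},\qquad \Delta_{S,j}(s)=\det\big(M_S+d^{\,j}_S(s)\mathbf 1^T\big). \tag{14}$$

Each $\Delta_{S,j}$ is a rational function of one variable and does not involve $\beta$.

***Theorem 3:*** Let $\Gamma$ be nonnegative, and fix $n_0$, $P_0$, $\lambda$ and $\alpha$. The game has exactly one NE for every $\beta>0$ if and only if, for each nonempty $S$, the functions $\Delta_{S,j}$, $j\in S$, are nonnegative on $(0,P_0)$ and are not all identically zero.

*Proof:* See the Appendix.

*Corollary 2:* Let all prices equal $\alpha_0$. Let $\kappa_-$ and $\kappa_+$ be the infimum and supremum on $(0,P_0)$ of

$$\kappa(s)=\tfrac12\big(P_0+s+\alpha_0(P_0-s)^3\big).$$

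The NE is unique for every $\beta>0$ if and only if $M+n_0\mathbf 1^T/\kappa$ is a P-matrix for all $\kappa\in(\kappa_-,\kappa_+)$.

*Proof:* Let $\tau=(\alpha_0+\pi(s))/\pi'(s)$, so that $\kappa(s)=s+\tau$. The identity $\det(A+d\mathbf 1^T)=\det A+\mathbf 1^T\operatorname{adj}(A)d$ gives

$$\tau\Delta_{S,j}(s)=\kappa\det M_S+\mathbf 1^T\operatorname{adj}(M_S)\,n_{0,S}=\kappa\det\big(M_S+n_{0,S}\mathbf 1^T/\kappa\big),$$

with $\kappa=\kappa(s)$. This is affine in $\kappa$. An affine function is nonnegative and not identically zero on a nondegenerate interval exactly when it is positive on the interior. ■

Since $\kappa_-\ge P_0/2$, a uniform price gives uniqueness whenever $M$ is a P-matrix and $n_0/P_0$ is small enough.

### B. Properties of the NE Solution

Under (12), one scalar equation decides whether all channels are active. Let $w^T=\mathbf 1^TM^{-1}\ge0$. The function $s-w^T(b(s)-n_0)$ is continuous and increases strictly from $-\infty$ to $\infty$. Let $s^\circ$ be its zero.

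*Lemma 3:* Under (12), the NE is inner if and only if $p^\circ=M^{-1}(b(s^\circ)-n_0)$ is positive. In that case the NE equals $p^\circ$.

*Proof:* An inner NE satisfies $Mp=b(\bar p)-n_0$. Multiplying by $w^T$ gives $\bar p=s^\circ$, so $p=p^\circ$. Conversely, $\mathbf 1^Tp^\circ=s^\circ$, so a positive $p^\circ$ satisfies (6). ■

## V. ITERATIVE ALGORITHMS AND CONVERGENCE

For $p\in\mathbb P$, let $B_i(p)$ be the best response of channel $i$. The following relaxed parallel update algorithm is from [1]. It was shown there to converge locally, under a condition that involves the unknown NE.

*Algorithm 1 (r-PUA):*

$$p(k+1)=(1-\mu)p(k)+\mu B(p(k)). \tag{15}$$

***Theorem 4:*** Let $\Gamma$ be nonnegative and $0<\mu\le1/m$. Suppose that

$$\eta:=\min_j\Big\{\frac{1-g_j/\lambda_j}{1+2\beta_jP_0}-\sum_{i\ne j}\frac{g_i-\Gamma_{ij}}{\lambda_i}\Big\}>0. \tag{16}$$

Then the NE $p^*$ is unique. From every $p(0)\in\mathbb P$, the iterates (15) stay in $\mathbb P$ and satisfy

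$$\|p(k)-p^*\|_1\le\frac{2mP_0}{\eta}(1-\mu\eta)^k.$$

*Proof:* See the Appendix.

*Remark 3:* For two channels, or for a link with flat gain, the sum in (16) vanishes and the condition is just $\lambda>g$. The proof adapts a type of Lyapunov function used for Cournot adjustment [16]. Recent continuous-time results for aggregative games are in [17]. Here time is discrete, and the ripple makes the game non-aggregative.

We do not prove that r-PUA converges throughout the region $\rho(C)<1$. A different update does. In it, the link broadcasts a filtered load signal $s(k)$ together with the total power. Define

$$u^T=\mathbf 1^T(I-C)^{-1}\ge\mathbf 1^T,\qquad \ell_i=\frac{2\beta_i\lambda_iP_0+g_i}{\lambda_i-g_i}.$$

*Algorithm 2 (filtered update):*

$$p_i(k+1)=\left[\frac{b_i(s(k))-X_{-i}(k)-g_i\big(s(k)-\bar p_{-i}(k)\big)}{\lambda_i-g_i}\right]^+, \tag{17}$$

$$s(k+1)=(1-\epsilon)s(k)+\epsilon\Big(\bar p(k)+u^T\big(p(k+1)-p(k)\big)\Big). \tag{18}$$

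A channel needs its own parameters, its measured noise and interference $X_{-i}$, and the two broadcast numbers. The link needs the launched powers, the fixed weights $u$ and an upper bound on $u^T\ell$.

***Theorem 5:*** Let $\Gamma$ be nonnegative, $\lambda>g$, $\rho(C)<1$ and $0<\epsilon\le1/(1+u^T\ell)$. From any $p(0)\ge0$ and $s(0)\in\mathbb R$, each step of Algorithm 2 multiplies the error

$$\epsilon\sum_iu_i|p_i(k)-p_i^*|+|s(k)-\bar p^*|$$

by at most $\omega=1-\min\{\epsilon,1/\max_iu_i\}<1$. If $p(0)=0$ and $s(0)=P_0$, then $p(k)\le p^*$ for all $k$, so every iterate meets the capacity constraint.

*Proof:* See the Appendix.

## VI. NUMERICAL EXAMPLES

*1) Sharpness of (10).* Take $N=1$, $m\ge3$ and $K>1$. Let the gains and the amplifier noises both be proportional to $(1,\dots,1,K)$. Multiplying $\Gamma$, $\lambda$ and $n_0$ by a common constant leaves (3) unchanged, so we may take every row of $\Gamma$ equal to $(1,\dots,1,K)$. Let $\lambda_1=\dots=\lambda_{m-1}>K$ and $\lambda_m>1$. Then

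$$\rho(C)=\frac{(m-2)(K-1)}{\lambda_1-K},\qquad \delta=1-\frac1K.$$

Uniqueness for all $\alpha,\beta$ holds exactly when $\lambda_1\ge(1+(m-2)\delta)g_1$. So the factor in (10) cannot be lowered for any $m\ge3$ and $\delta\in(0,1)$.

*2) Two equilibria.* In this family take $m=K=3$, $P_0=18$, $n_0=\mathbf 1$, and

$$M=\begin{bmatrix}4.5&1&3\\1&4.5&3\\1&1&3\end{bmatrix},\qquad \alpha=(71.75,\,71.75,\,0.35),\qquad \beta=(776,\,776,\,9).$$

Here $\rho(C)=4/3$. At $p=(8,8,1)$ we have $\pi=1$ and $y=(48,48,20)$. At $q=(1,1,14)$ we have $\pi=1/4$ and $y=(48.5,48.5,45)$. At both points the products $(\alpha_i+\pi)y_i$ are $(3492,3492,27)$, and these equal $\beta_i\lambda_i$. Both points are therefore inner NEs.

The matrix $M$ is strictly row diagonally dominant. Thus the uniqueness condition for the unconstrained game [2] does not carry over. The matrix $M+\mathbf 1\mathbf 1^T/\kappa$ remains dominant for $\kappa\ge9$, so by Corollary 2 any uniform price restores uniqueness on this link.

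*3) Size of the margins.* For 80 channels, 10 spans and 0.1 dB of gain ripple per amplifier, $\delta=1-10^{-0.1}$. The factor in (10) is then below 17.1, against 79 in (PP1).

For the parameter range simulated in [1], namely $m\le6$, $\lambda_i=1$, $\beta_i\le6.5$ and $P_0=1.5$, condition (16) holds whenever all $\Gamma_{ij}\le0.009$. Indeed, $0.991/20.5>5\times0.009$. The matrix reported in [1] has entries near $1.2\times10^{-4}$.

## VII. CONCLUSIONS

We characterized when the single-link OSNR game with capacity constraint has a unique NE for all preferences, both at a fixed price vector and at all price vectors. On an optical link with $\lambda>g$, the answer for all prices is the single inequality $\rho(C)\le1$. A filtered update converges globally when this inequality is strict, and r-PUA does so under (16). The exact convergence region of r-PUA remains open. So does the corresponding characterization for multi-link networks, where the channels need not share a strongest interferer.

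## APPENDIX

We use the Perron–Frobenius theorem [18] and the standard properties of the Brouwer degree [19, Ch. 2]. Theorem 1(c) is deduced from Theorem 2, and Theorem 2 from Theorem 3. The proof of Theorem 3 uses neither of them.

### 1) Proof of Lemma 2

The cost $J_i$ is strictly convex in $p_i$. Its derivative is

$$f_i(p)=\alpha_i+\pi(\bar p)-\beta_i\lambda_i/y_i(p),$$

which has the sign of $y_i(p)-b_i(\bar p)$. So (6) characterizes the NEs in $\mathbb P$. Every solution of (6) lies in $\mathbb P$, because $p_i>0$ forces $b_i(\bar p)=y_i(p)>0$.

For existence, choose $s_0\in(0,P_0)$ with $\pi(s_0)>\max_i\beta_i\lambda_i/n_{0,i}$. Let $Q=\{p\ge0:\bar p\le s_0\}$. Apply Brouwer's theorem to the projection of $p-f(p)$ onto $Q$. This gives $p\in Q$ with $f(p)^T(q-p)\ge0$ for all $q\in Q$. If $\bar p=s_0$, then $f(p)>0$, and $q=0$ violates this inequality. Hence $\bar p<s_0$. Varying one coordinate at a time now gives (6). ■

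### 2) Proof of Theorem 1

*(a)* Suppose $p\ne q$ are NEs with $\bar p\ge\bar q$. Then $x=(p-q)^+\ne0$. If $x_i>0$, then $p_i>0$, and (9) gives

$$x_i\le h_i(\bar p)-h_i(\bar q)+(Cx)_i\le(Cx)_i. \tag{A.1}$$

Thus $x\le Cx$, and so $x\le C^kx$ for all $k$. If $\rho(C)<1$, this forces $x=0$, a contradiction. Up to here only $\Gamma\ge0$ was used.

Now let $\Gamma$ be a link matrix with $\rho(C)=1$. By Lemma 1, the columns of $C$ outside $L$ vanish, and $C_L$ has positive off-diagonal entries. So $\rho(C_L)=1$, $|L|\ge2$, and $C_L$ is irreducible.

From $0\ne x\le Cx$ we get $x_L\ne0$ and $x_L\le C_Lx_L$. Multiplying by the positive left Perron vector of $C_L$ shows that $x_L=C_Lx_L$. Irreducibility then gives $x_L>0$, that is, $p_L>q_L$.

Equality therefore holds throughout (A.1) for $i\in L$. Since $g_i>0$, the function $h_i$ is strictly decreasing, so $\bar p=\bar q$. Also $Cp\ge Cq$, because $p_L>q_L$. By (9), $p\ge q$. Together with $\bar p=\bar q$ this gives $p=q$, a contradiction.

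*(b)* As above, $C_L$ is irreducible and $\rho(C_L)=\rho(C)>1$. Let $v$ be its positive right Perron vector, extended by zero outside $L$. Put $x^0=v-\bar v e_m$. Then $\mathbf 1^Tx^0=0$ and $Ce_m=0$, so (8) gives

$$D^{-1}Mx^0=v-Cv-\bar v e_m.$$

Every component of this vector is negative:

- For $i\in L$, it equals $(1-\rho(C))v_i<0$.
- For $i\notin L$ with $i\ne m$, it equals $-(Cv)_i<0$, by Lemma 1.
- For $i=m$, it is at most $-\bar v<0$.

Adding a small positive multiple of $e_m$ to $x^0$ and rescaling, we obtain $x$ with

$$Mx<0,\qquad \bar x>0,\qquad \|x\|_\infty<P_0/(2m).$$

For $s\in(P_0/2,P_0)$, let $p=(s/m)\mathbf 1$ and $q=p-x$. These are distinct positive points of $\mathbb P$, and $y(q)>y(p)$. Define

$$\alpha_i=\frac{\pi(\bar p)y_i(p)-\pi(\bar q)y_i(q)}{y_i(q)-y_i(p)},\qquad \beta_i=\frac{(\alpha_i+\pi(\bar p))\,y_i(p)}{\lambda_i}.$$

As $s\uparrow P_0$, we have $\pi(\bar p)y_i(p)\to\infty$, while $\pi(\bar q)\le\bar x^{-2}$ and $y(q)$ stays bounded. So $\alpha,\beta>0$ for $s$ near $P_0$. By construction,

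$$(\alpha_i+\pi(\bar p))y_i(p)=(\alpha_i+\pi(\bar q))y_i(q)=\beta_i\lambda_i.$$

Both $p$ and $q$ therefore satisfy (6).

*(c)* Choose $j\ne i$ with $\Gamma_{ij}>\lambda_i$, and let $S=\{i,j\}$. The entries of $\mathbf 1^T\operatorname{adj}(M_S)$ are $\lambda_j-\Gamma_{ji}$ and $\lambda_i-\Gamma_{ij}$. The latter is negative, so (12) fails. Apply Theorem 2 and Lemma 2. ■

### 3) Proof of Theorem 2

Put $v^T=\mathbf 1^T\operatorname{adj}(M_S)$, so that

$$\det(M_S+d_S\mathbf 1^T)=\det M_S+v^Td_S. \tag{A.2}$$

Under (12) this is positive for all $d>0$. Theorem 3 then gives uniqueness for all $\alpha,\beta$.

Conversely, assume uniqueness for all $\alpha,\beta$. Fix $S$, $j\in S$ and a positive $d\in\mathbb R^m$. Since $\pi'(s)/\pi(s)\to\infty$ as $s\uparrow P_0$, the prices

$$\alpha_i=\pi'(s)(n_{0,i}+sM_{ij})/d_i-\pi(s)$$

are positive for $s$ near $P_0$. For these prices $d^{\,j}(s)=d$. By Theorem 3, (A.2) is thus nonnegative for all $d>0$. It follows that $\det M_S\ge0$ and $v\ge0$.

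Suppose $\det M_S=0$. Then $v^TM_S=0$. Since $M_S$ is nonnegative with positive diagonal, $v=0$. All $\Delta_{S,j}$ then vanish identically, contrary to Theorem 3. This proves (12).

Finally, assume (13). Write $M=\Lambda(I+A)$ with $\Lambda=\operatorname{diag}(\lambda_i)$. Each $A_S$ is nonnegative with column sums below one. So $\rho(A_S)<1$ and $\det M_S>0$. The map $z\mapsto\mathbf 1-A_S^Tz$ sends $[0,1]^S$ into itself, so it has a fixed point $z\ge0$. Then $\mathbf 1^TM_S^{-1}=z^T\Lambda_S^{-1}\ge0$. ■

### 4) Proof of Theorem 3

*Step 1: a map of degree one.* Let $\Phi_i(p)=(\alpha_i+\pi(\bar p))y_i(p)$. On the open set $\Omega=\{x\in\mathbb R^m:\mathbf 1^Tx^+<P_0\}$, define

$$F_i(x)=\ln\Phi_i(x^+)-x_i^-.$$

Let $z_i=\ln(\beta_i\lambda_i)$. By (6), $x\mapsto x^+$ is a bijection from $F^{-1}(z)$ onto the set of NEs. As $\beta$ varies, $z$ ranges over all of $\mathbb R^m$.

The map $F$ is proper. Indeed, $x_i>0$ implies $F_i(x)\ge\ln\big(n_{0,i}\pi(\mathbf 1^Tx^+)\big)$. A bound on $F(x)$ thus keeps $\mathbf 1^Tx^+$ away from $P_0$. It then bounds $\ln\Phi_i(x^+)$, and hence $x^-$.

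So the degree of $F$ is the same at all $z$. Take $z$ with $z_i<\ln\Phi_i(0)$ for all $i$. Since $\Phi(p)\ge\Phi(0)$, every solution is negative, and on the negative orthant $F$ is a translation. The degree is therefore $1$.

*Step 2: the Jacobian.* On the cell $\Omega_S=\{x\in\Omega:x_S>0,\ x_{S^c}<0\}$, the map $F$ is smooth. For empty $S$ its Jacobian determinant is $1$. Otherwise write $p=x^+$ and $s=\bar p$. For $j\in S$,

$$\frac{\partial F_i}{\partial x_j}=\frac{M_{ij}+d_i}{y_i(p)},\qquad d_i=\frac{\pi'(s)y_i(p)}{\alpha_i+\pi(s)}=\sum_{l\in S}\frac{p_l}{s}\,d_i^{\,l}(s).$$

For $j\notin S$, column $j$ of the Jacobian is $e_j$. Since (A.2) is affine in $d$,

$$\det F'(x)=\frac{\sum_{j\in S}(p_j/s)\,\Delta_{S,j}(s)}{\prod_{i\in S}y_i(p)}. \tag{A.3}$$

Call $z$ *generic* if all its preimages lie in cells and have nonzero Jacobian determinant. Almost every $z$ is generic. This follows from Sard's theorem and the fact that the locally Lipschitz map $F$ sends the coordinate hyperplanes to null sets. At a generic value, the degree is the sum of the signs of the Jacobian determinants at the preimages.

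*Step 3: necessity.* Suppose $\Delta_{S,j}(s)<0$ for some $S,j,s$. Taking $p$ near $se_j$ shows that (A.3) is negative on a nonempty open subset of $\Omega_S$. The image of this subset is open, so it contains a generic value. Since the signs sum to $1$, that value has at least three preimages.

Suppose instead that, for some $S$, all $\Delta_{S,j}$ vanish identically. Then $F(\Omega_S)$ is a null set, by Sard's theorem. If $F$ were injective, this set would be open, by invariance of domain. In both cases some $\beta$ has more than one NE.

*Step 4: sufficiency.* Assume the stated condition. For nonempty $S$, the set $Z_S$ of common zeros of the rational functions $\Delta_{S,j}$ in $(0,P_0)$ is finite. By (A.3), the Jacobian determinant is nonnegative on $\Omega_S$, and it is positive when $s\notin Z_S$. In particular, it is positive on a dense open subset of $\Omega$.

Fix $z$. We first show that $F^{-1}(z)$ is finite. An NE with nonempty support $S$ lies in

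$$Y_S=\{p\in\mathbb P:\ p_S>0,\ p_{S^c}=0,\ \Phi_i(p)=\beta_i\lambda_i\text{ for }i\in S\}.$$

This set is semialgebraic, so it has finitely many connected components [20]. Its points with $\bar p\notin Z_S$ are isolated, by the inverse function theorem, and are thus finite in number.

Two distinct points of $Y_S$ with the same total would differ on $S$ by a vector $v\ne0$ with $\mathbf 1^Tv=0$ and $M_Sv=0$. Every $\Delta_{S,j}$ would then vanish identically, which is excluded. So at most $|Z_S|$ points of $Y_S$ have $\bar p\in Z_S$. Hence $F^{-1}(z)$ is finite.

Around each point of $F^{-1}(z)$ take an open ball $U$, with the closures pairwise disjoint and contained in $\Omega$. Let $r=\operatorname{dist}(z,F(\partial U))>0$. The nonempty open set $\{x\in U:|F(x)-z|<r\}$ contains a point with positive Jacobian determinant. Its image therefore contains an open set, and hence a generic value $z'$. All preimages of $z'$ count positively, so

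$$\deg(F,U,z)=\deg(F,U,z')\ge1.$$

These local degrees sum to $1$. Thus $z$ has exactly one preimage. ■

### 5) Proof of Theorem 4

Condition (16) implies $\lambda>g$. It also implies $v^TC<v^T$ for $v_i=1-g_i/\lambda_i>0$. So $\rho(C)<1$, and the NE is unique by Theorem 1.

Let $p^{(i)}$ be $p$ with its $i$th entry replaced by $B_i(p)$. The update (15) sends $p$ to $(1-m\mu)p+\mu\sum_ip^{(i)}$. This is a convex combination of points of $\mathbb P$, so the iterates stay in $\mathbb P$.

For $p\ge0$, let $\xi_i(p)$ be the unique real root of

$$X_{-i}+\lambda_i\xi=b_i(\bar p_{-i}+\xi). \tag{A.4}$$

By the sign of $f_i$ found in the proof of Lemma 2, $B_i=\xi_i^+$ on $\mathbb P$. We use this formula for all $p\ge0$. The fixed points of $B$ are then exactly the solutions of (6).

Subtract the equations (A.4) at two points $p$ and $p+x$. The difference quotient of $b_i$ is $-c_i$ for some $c_i\in[0,2\beta_i\lambda_iP_0]$. The difference quotient of the positive part is some $t_i\in[0,1]$. We obtain

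$$B_i(p+x)-B_i(p)=-\sum_{j\ne i}(\theta_i-E_{ij})x_j, \tag{A.5}$$

where

$$\theta_i=t_i\frac{g_i+c_i}{\lambda_i+c_i},\qquad E_{ij}=t_i\frac{g_i-\Gamma_{ij}}{\lambda_i+c_i}\quad(j\ne i),\qquad E_{ii}=0.$$

These coefficients are nonnegative and bounded, so $B$ is continuous. Moreover,

$$1-\theta_j\ge\frac{1-g_j/\lambda_j}{1+2\beta_jP_0}\ge\eta+\sum_iE_{ij}. \tag{A.6}$$

Let $r=B(p(k))-p(k)$, and let $r'$ be the same residual at step $k+1$. Using (A.5) with $x=\mu r$ gives

$$r'=Wr-\mu\bar r\,\theta,\qquad W=I-\mu\operatorname{diag}(1-\theta_i)+\mu E.$$

The matrix $W$ is nonnegative. By (A.6), its column sums are at most $1-\mu\eta$. Also $\mu\mathbf 1^T\theta\le1-\eta\le1-\mu\eta$.

Define $V(r)=\max\{\mathbf 1^Tr^+,\mathbf 1^Tr^-\}$. Suppose $\bar r\ge0$; the other case follows by changing signs. Then $V(r)=\mathbf 1^Tr^+=\mathbf 1^Tr^-+\bar r$. In the decomposition

$$r'=Wr^+-\big(Wr^-+\mu\bar r\,\theta\big),$$

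both terms are nonnegative vectors with sum at most $(1-\mu\eta)V(r)$. Hence $V(r')\le(1-\mu\eta)V(r)$.

Initially $V\le mP_0$, and $\|p(k+1)-p(k)\|_1\le2\mu V(r)$. Summing the geometric series shows that $p(k)$ converges, with the stated bound. The limit is a fixed point of $B$, so it is $p^*$. ■

### 6) Proof of Theorem 5

Since $u^TC=u^T-\mathbf 1^T$, the update (17)–(18) is the map $T(p,s)=(p',s')$ with

$$p'=[h(s)+Cp]^+,\qquad s'=(1-\epsilon)s+\epsilon u^T(p'-Cp). \tag{A.7}$$

Note that $(p'-Cp)_i=\max\{h_i(s),-(Cp)_i\}$.

Write $(p,s)\preceq(q,t)$ if $p\le q$ and $s\ge t$. The vector $p'$ is nondecreasing in $p$ and nonincreasing in $s$. The number $s'$ is nonincreasing in $p$. It is nondecreasing in $s$, because $h_i$ has Lipschitz constant at most $\ell_i$ and $1-\epsilon\ge\epsilon u^T\ell$. So $T$ preserves $\preceq$.

Use the norm $\|(p,s)\|=\epsilon\sum_iu_i|p_i|+|s|$. For $(p,s)\preceq(q,t)$, (A.7) gives

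$$\begin{aligned}\|T(q,t)-T(p,s)\|&=\epsilon u^T(q'-p')+s'-t'\\&=\epsilon(u-\mathbf 1)^T(q-p)+(1-\epsilon)(s-t)\\&\le\omega\,\|(q,t)-(p,s)\|.\end{aligned}$$

For two arbitrary states we use the lattice argument of Crandall and Tartar [21]. Their meet and join under $\preceq$ are ordered, and are as far apart as the states themselves. The images of both states lie between the images of the meet and the join. So the same bound holds for all pairs.

By (9) and $u^T(I-C)=\mathbf 1^T$, the point $(p^*,\bar p^*)$ is fixed by $T$. This proves the error estimate. Finally, $(0,P_0)\preceq(p^*,\bar p^*)$, and $T$ preserves this relation. From this initial state, therefore, $p(k)\le p^*$ for all $k$. ■
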